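# Tight Worst-Case Bounds on the Number of Voronoi Links in Planar Heterogeneous Networks of Separated Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many neighboring relations a topology discovery algorithm must find when a planar workspace is partitioned by agent-dependent quadratic metrics. The agents lie in a square of side $L$ and are at least one unit apart. Each cell lies within distance $R$ of its agent, where $R$ exceeds a constant and is at most $2L$. We count *links*, that is, pairs of cells that touch at a point common to at most three cells.

Suppose that every agent is strictly closest to its own location. If the distance operators are rotated copies of one anisotropic matrix, or belong to any smooth compact one-parameter family satisfying two nondegeneracy conditions, then the maximum number of links is $\Theta(L^2R)$. The maximum rises to $\Theta(L^2R^2)$ if the operators range over the matrices of unit determinant in a fixed small neighborhood of the identity. It does so too if the rotated copies may carry arbitrary nonnegative additive gains. The extremal networks have $n=\Theta(L^2)$ agents, so for $R=2L$ these bounds read $\Theta(n^{3/2})$ and $\Theta(n^2)$. The implied constants depend on the family of operators.

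## I. Introduction

In Voronoi-based coverage control, an agent computes its cell from data sent by its neighbors [2]. When all agents share one quadratic metric and are in general position, the neighbor graph is planar, and the average agent has fewer than six neighbors. Bakolas [1] treated networks in which every agent has its own quadratic metric, and called the resulting subdivision the Heterogeneous Quadratic Voronoi Partition (HQVP). His method confines each cell to an ellipse and derives from it a communication range that reaches all the neighbors. This range may also reach many other agents. How much a better method could save depends on how many neighbors there can be.

In this work, we answer this question for agents that keep a minimum separation and whose cells have bounded radius. The answer depends on the way in which the metrics differ. Identical sensors with different headings, as simulated in [1], have a worst case strictly between that of homogeneous networks and that of general heterogeneous networks.

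*Literature review:* With zero gains, the HQVP is the anisotropic Voronoi diagram of Labelle and Shewchuk [3]. Its complexity can be $\Omega(n^2)$ even for isotropic operators, which give multiplicatively weighted diagrams [4]. It is always $O(n^{2+\epsilon})$ [5]. (The cubic figure quoted in [1] is the size of the five-dimensional power diagram used in [6].) Linear or near-linear bounds are known for diagrams with connected cells [7], and for multiplicatively weighted diagrams with random weights [8] or random locations [9]. We know of no earlier subquadratic worst-case bound for dense networks of rotated sensors, and of no earlier superlinear lower bound for them.

The closest result is Erickson's theorem that a point set of spread $\Delta$ in $\mathbb R^3$ has $O(\Delta^3)$ Delaunay edges [10]. For operators $s_i\mathbf I$, zero gains and general position, it implies the case $R=2L$ of our upper bound, by lifting $x_i$ to $(x_i,\tau/s_i)$ with $\tau$ small. This lifting does not apply to rotated operators. Our proof shares with [10] the idea of gathering edges into thin slabs, and it uses Minty's device for monotone maps [11]. Our lower bounds start from a moving point set whose convex hull changes quadratically often. Such behavior was exhibited for linear motion, by a different construction, in [12].

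*Statement of contributions:* We determine the maximum number of links, up to constant factors, in three cases (Proposition 12). In each, the agents are one unit apart or more in a square of side $L$, and the cells have radius at most $R$, where $R_0\le R\le 2L$ for a constant $R_0$.

| Distance operators | Each agent strictly closest to its own location | Maximum number of links |
|---|---|---|
| Rotated copies of one anisotropic matrix, or any regular family (Definition 3) | required | $\Theta(L^2R)$ |
| Unit determinant, within a fixed distance $\varepsilon_0\in(0,1)$ of $\mathbf I$ | required | $\Theta(L^2R^2)$ |
| Rotated copies of one anisotropic matrix | not required | $\Theta(L^2R^2)$ |

The lower bound in the first row holds for every compact family that contains a nonconstant smooth curve. The condition in the middle column is Assumption 1 of [1]. It is adopted there to simplify the exposition, but it turns out to change the exponent.

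Contacting every agent within range $2R$ takes $O(L^2R^2)$ contacts in total. Hence, in the worst case, range-based discovery is optimal up to a constant factor in the second row. In the first row it exceeds the number of links by a factor of order $R$, even with the best choice of ranges.

*Structure of the paper:* Section II formulates the problem. Section III constructs networks with many links, and Section IV proves the upper bound. Section V combines the two and applies them to topology discovery. Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Notation

We write $[n]=\{1,\dots,n\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the length of a segment, or the size of a finite multiset. The closed disk of radius $\rho$ about $x$ is $\mathcal B_\rho(x)$, and $\mathrm{bd}$ denotes the boundary.

We fix a compact family $\mathcal P$ of positive definite $2\times2$ matrices and a matrix $\mathbf P_0$ with $\mathbf 0\prec\mathbf P_0\prec\mathbf P$ for all $\mathbf P\in\mathcal P$. The eigenvalues of all these matrices lie in an interval $[\lambda,\Lambda]$ with $\lambda>0$. Constants, including those implied by $O$, $\Omega$ and $\Theta$, depend only on $\mathcal P$ and $\mathbf P_0$.

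### B. The Partition and Its Links

We use the model of [1] with workspace $\mathcal S=[0,L]^2$. There are agents $1,\dots,n$ and an auxiliary agent $0$, at distinct points $x_i\in\mathcal S$. Agent $i$ has a *distance operator* $\mathbf P_i$ and an *additive gain* $\mu_i$. Its metric and its cell are
$$
\delta_i(x)=(x-x_i)^T\mathbf P_i(x-x_i)+\mu_i,\qquad
\mathcal V^i=\{x\in\mathcal S:\ \delta_i(x)\le\delta_j(x)\ \text{for all }j\}.
$$
We put $g_i(x)=\mathbf P_i(x-x_i)=\frac12\nabla\delta_i(x)$. The following two assumptions are those of [1].

**Assumption 1.** $\delta_j(x_i)>\mu_i$ whenever $i\ne j$.

**Assumption 2.** $\mathbf P_i\succ\mathbf P_0$ and $\mu_i\ge\mu_0\ge0$ for all $i\in[n]$.

Assumption 1 holds automatically when all gains are equal.

**Definition 1.** Let $1\le R\le2L$. An *$(L,R)$-network over $\mathcal P$* is a network that satisfies Assumption 2 and, for all distinct $i,j\in[n]$,
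$$
\mathbf P_i\in\mathcal P,\qquad |x_i-x_j|\ge1,\qquad \mathcal V^i\subseteq\mathcal B_R(x_i).
$$
It is *admissible* if it also satisfies Assumption 1.

For $R=2L$ the condition on the cells is vacuous.

**Definition 2.** Agents $i$ and $j$ are *neighbors* if $\mathrm{bd}(\mathcal V^i)\cap\mathrm{bd}(\mathcal V^j)\neq\varnothing$. A pair $\{i,j\}\subseteq[n]$ is a *link* if this intersection contains a point that lies in at most three cells. Such a point is a *witness* of the link.

When no four cells meet, the links are exactly the neighboring pairs in $[n]$. Remark 1 explains why degenerate contacts are excluded.

Every $(L,R)$-network has $n=O(L^2)$, and neighbors in $[n]$ are at most $2R$ apart. Hence
$$
\text{the number of links is }O(L^2R^2). \tag{1}
$$

### C. Families of Distance Operators

Let $\mathcal P=\{\mathbf P(s):s\in J\}$, where $J$ is a compact interval of positive length and $\mathbf P(\cdot)$ is smooth. For a line $g(t)=g_*+te$ with $|e|=1$, define
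$$
Y(t,s)=\mathbf P(s)^{-1}g(t),\qquad W(t,s)=g(t)^TY(t,s). \tag{2}
$$
If agent $i$ has operator $\mathbf P(s)$ and $g_i(p)=g(t)$, then $Y=p-x_i$ and $W=\delta_i(p)-\mu_i$.

**Definition 3.** The family is *regular* if the following hold for every line and at every $(t,s)$ with $g(t)\ne0$:

1. if $W_s=0$, then $W_{ss}\ne0$;
2. if $\nabla W=0$, then $\det\nabla^2W\neq0$.

The first condition forces $\mathbf P(\cdot)$ to be nonconstant.

Let $\mathbf U_s$ be the rotation by angle $s$. Fix a positive diagonal matrix $\mathbf D$ with distinct diagonal entries and a number $\varepsilon_0\in(0,1)$. Our main examples of families are
$$
\mathcal P_{\rm rot}=\{\mathbf U_s\mathbf D\mathbf U_s^T:\ s\in[0,\pi]\},\qquad
\mathcal P_{\rm area}=\{\mathbf P=\mathbf P^T:\ \det\mathbf P=1,\ \|\mathbf P-\mathbf I\|\le\varepsilon_0\}.
$$
The first describes identical sensors with arbitrary headings. The second has two parameters and describes nearly circular footprints of equal area.

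**Proposition 1.** *The family $\mathcal P_{\rm rot}$ is regular. So is $\{s\mathbf I:s\in J\}$ for $J\subset(0,\infty)$.*

*Proof.* For the second family, $W_s=-W/s\ne0$. For the first,
$$
\mathbf P(s)^{-1}=\alpha\mathbf I+\beta\begin{bmatrix}\cos2s&\sin2s\\ \sin2s&-\cos2s\end{bmatrix},\qquad \alpha>|\beta|>0 .
$$
By rotating and scaling, we may assume that $g(t)=(1,0)$ at the point considered. Then $W_s=-2\beta\sin2s$. If this vanishes, put $b=\beta\cos2s=\pm\beta$, so that $W_{ss}=-4b\ne0$.

If also $W_t=0$, then $e=(0,\pm1)$, $W_{tt}=2(\alpha-b)$ and $W_{ts}=\pm4b$. Hence $\det\nabla^2W=-8b(\alpha+b)\ne0$. ∎

**Problem 1.** *Link Counting Problem:* Find the order of $E_{\mathcal P}(L,R)$, the maximum number of links of an admissible $(L,R)$-network over $\mathcal P$.

## III. Construction of Networks with Many Links

For a finite set of agents in the plane, we call $p$ a *simple witness* of $\{i,j\}$ if $g_i(p)\neq g_j(p)$ and $\delta_i(p)=\delta_j(p)<\delta_k(p)$ for all other $k$. Then $\delta_i-\delta_j$ changes sign at $p$. A simple witness in the interior of $\mathcal S$ is therefore a witness, and the link survives small perturbations of all the data.

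### A. A Clique Near a Single Point

**Proposition 2.** *Let $\varphi$ be differentiable and strictly convex on an interval containing $c_1<\dots<c_m$, and let $h_k=\varphi(c_k)$. There are numbers $A_k,B_k$ with the following property. For every pair $i\neq j$ there is a point $(T,U)$ at which exactly the indices $i$ and $j$ minimize*
$$
Q_k(T,U)=h_kT^2+A_kT+B_k+2c_kU .
$$

*Proof.* We use induction on $m$, the case $m=1$ being trivial. Suppose that $Q_1,\dots,Q_{m-1}$ and one point for each of their pairs have been chosen.

For $i<m$, let $z_i=h_i+\varphi'(c_i)(c_m-c_i)$. Strict convexity gives $z_i<h_m$. Choose $H>\max_i(h_m-z_i)$, and then $\sigma_i\in(0,1)$ with $H(2\sigma_i-\sigma_i^2)=h_m-z_i$. Put $A_m=-2HM$ and $B_m=HM^2$, and let $M\to\infty$.

At the points already chosen, $Q_m\to\infty$, so these points remain valid. For the pair $\{i,m\}$, take $T=M/\sigma_i$. Then $Q_m(T,0)/T^2=z_i$, while $Q_k(T,0)/T^2\to h_k$ for $k<m$. Choose $U$ so that $Q_i=Q_m$. This gives $2U/T^2\to-\varphi'(c_i)$. For $k\ne i,m$ we therefore have
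$$
\frac{Q_k-Q_i}{T^2}\ \to\ h_k-h_i-\varphi'(c_i)(c_k-c_i)>0 .
$$
Any sufficiently large $M$ completes the induction. ∎

Next, we realize these functions by moving agents slightly, without changing their operators. Coordinates refer to an orthonormal basis $e_1,e_2$.

**Proposition 3.** *Consider a point $p$ and $m$ agents with zero gains, and put $y_i=p-x_i$. Let $\varphi$ and $c_i$ be as in Proposition 2. Suppose that there are numbers $v$ and $a$ such that, for all $i$,*
$$
y_i^T\mathbf P_iy_i=v,\qquad \mathbf P_iy_i=(a,c_i),\qquad e_1^T\mathbf P_ie_1=\varphi(c_i),\qquad e_2^Ty_i\ne0 .
$$
*Then there are arbitrarily small displacements of the agents after which every pair has a simple witness arbitrarily close to $p$.*

*Proof.* The vectors $y_i$ and $e_1$ are independent. We can therefore choose $\xi_i$, and then $\zeta_i$, such that
$$
y_i^T\mathbf P_i\xi_i=0,\qquad 2e_1^T\mathbf P_i\xi_i=A_i,\qquad 2y_i^T\mathbf P_i\zeta_i=B_i-\xi_i^T\mathbf P_i\xi_i .
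$$
Move agent $i$ to $x_i-\tau\xi_i-\tau^2\zeta_i$. As $\tau\to0$, uniformly for bounded $(T,U)$, its new metric satisfies
$$
\delta_i(p+\tau Te_1+\tau^2Ue_2)=v+2\tau aT+\tau^2Q_i(T,U)+o(\tau^2).
$$
The first two terms do not depend on $i$.

Take the point that Proposition 2 assigns to $\{i,j\}$, and a short segment through it in the $U$ direction. On this segment, $Q_i-Q_j$ changes sign and every other $Q_k$ exceeds both $Q_i$ and $Q_j$. For small $\tau$, the intermediate value theorem gives a point at which $\delta_i=\delta_j<\delta_k$ for all other $k$. As $\tau\to0$, this point tends to $p$, and $g_i-g_j$ there tends to $(0,c_i-c_j)\neq0$. ∎

### B. Blocks

A *block of order $N$* is a set of $N^2$ agents in $\mathcal B_r(0)$, at least one unit apart, with gains in $[0,r^2]$. Here $r=C_1N$ for a constant $C_1\geq1$. A pair is *good* if it has a simple witness in $\mathcal B_r(0)$.

Replacing each $\delta_i(x)$ by $M^2\delta_i(x/M)$ dilates positions and witnesses by $M$ and preserves the operators. It therefore suffices to construct $\Omega(1/N)$-separated agents whose positions, gains and witnesses are bounded.

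**Proposition 4.** *For every $N\ge2$, the following blocks of order $N$ exist.*

*(a) If $\mathcal P$ contains a nonconstant smooth curve: a block over $\mathcal P$ with zero gains and at least $N\binom N2$ good pairs.*

*(b) A block over $\mathcal P_{\rm area}$ with zero gains in which every pair is good.*

*(c) A block over $\mathcal P_{\rm rot}$, with unequal gains, that has at least $\lfloor N^2/2\rfloor^2$ good pairs.*

*Proof.* (a) Let $\mathbf P(s)$ be the curve, and let $s_0$ be an interior parameter with $\mathbf P'(s_0)\ne\mathbf 0$. Write $h=e_1^T\mathbf Pe_1$, $b=e_1^T\mathbf Pe_2$ and $\Delta=\det\mathbf P$. Choose the basis so that $h'(s_0)\ne0$. For real $a$ and $w$, the vector $y=((a-bw)/h,\ w)$ satisfies
$$
\mathbf Py=(a,c),\quad\text{where } c=\frac{ab+\Delta w^{}}{h},\qquad\text{and}\qquad y^T\mathbf Py=\frac{a^2+\Delta w^2}{h}.
$$
Let $a_0=\sqrt{h(s_0)}$. By the implicit function theorem, the equation $v\,h(s)=a^2+\Delta(s)w^2$ defines a smooth function $s(a,w,v)$ near $(a_0,0,1)$, with value $s_0$ there. We regard $h$, $c$ and $y$ as functions of $(a,w,v)$. Then $y^T\mathbf Py=v$.

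At $(a_0,0,1)$ we have
$$
s_w=0,\qquad h_w=0,\qquad h_{ww}=2\Delta>0,\qquad c_w=\Delta/h>0 .
$$
Moreover, $y(a,0,1)=(1/a,0)$ and $e_2^Ty=w$, so $\partial y/\partial(a,w)$ is invertible there. Hence there is a constant $\rho>0$ such that, on the cube of half-side $\rho$ about $(a_0,0,1)$:

- for fixed $(a,v)$, the value $c$ increases strictly with $w$, and $h$ is a strictly convex function of $c$, because $d^2h/dc^2=(h_{ww}c_w-h_wc_{ww})/c_w^3>0$;
- the map $(a,w)\mapsto y(a,w,1)$ is bi-Lipschitz.

For $k,l\in[N]$ and a small $\beta>0$, put
$$
a_k=a_0+\frac{\rho k}N,\qquad w_l=\frac{\rho l}N,\qquad p_k=-\beta a_ke_1,\qquad v_k=1-\beta a_k^2 .
$$
Agent $(k,l)$ receives the operator $\mathbf P(s(a_k,w_l,v_k))$ and the position $p_k-y(a_k,w_l,v_k)$. For each $k$, the group of agents $(k,1),\dots,(k,N)$ satisfies the hypotheses of Proposition 3 at $p_k$. By convexity of the metric,
$$
\delta_{(k,l)}(p_m)\ \ge\ v_k+2\beta a_k(a_k-a_m)\ =\ v_m+\beta(a_k-a_m)^2 .
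$$
Thus, near $p_m$, the agents of group $m$ are strictly closer than all the others. Apply Proposition 3 to each group with sufficiently small displacements. Every pair within a group then has a simple witness in the whole set.

As $\beta$ and the displacements tend to zero, the positions tend to $-y(a_k,w_l,1)$. So, when they are small enough, dilation by a constant multiple of $N$ gives a block with
$$
|x_{(k,l)}-x_{(k',l')}|=\Theta(|k-k'|+|l-l'|). \tag{3}
$$

(b) For $y=(u,w)$ with $w>0$, let
$$
\mathbf P(y)=\begin{bmatrix}w^2&-uw\\-uw&u^2+w^{-2}\end{bmatrix}.
$$
Then $\det\mathbf P(y)=1$, $\mathbf P(y)y=(0,1/w)$ and $y^T\mathbf P(y)y=1$. Since $\mathbf P(0,1)=\mathbf I$, we have $\mathbf P(y)\in\mathcal P_{\rm area}$ on a fixed disk about $(0,1)$.

In this disk, choose $N^2$ points $y_i$ that are $\Omega(1/N)$-separated and have distinct second coordinates. Place an agent with operator $\mathbf P(y_i)$ at $-y_i$. Proposition 3 applies to all the agents at once, with $p=0$ and $\varphi(c)=c^{-2}$.

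(c) The matrices of $\mathcal P_{\rm rot}$ are $\alpha(\mathbf I+\kappa\nu\nu^T)$, where $\alpha,\kappa>0$ are fixed and $\nu$ is any unit vector. For $d>0$, the function
$$
\alpha\left(|x|^2+\kappa(\nu^Tx-d)^2\right)
$$
is the metric of an agent with this operator, position $\kappa d\nu/(1+\kappa)$ and gain $\alpha\kappa d^2/(1+\kappa)$. Every nonzero position thus determines an affine function $\ell(x)=\nu^Tx-d$.

Choose $\Omega(1/N)$-separated positions, $\lfloor N^2/2\rfloor$ of them in $\mathcal B_{1/10}(e_1)$ and the rest in $\mathcal B_{1/10}(e_2)$. Perturb them so that no three of the lines $\ell_i=0$ meet. Two lines from different groups cross at a bounded point, and only their two agents minimize there. Any sufficiently close point with $\ell_i=\ell_j\ne0$ is a simple witness. ∎

**Remark 1.** In part (a), take $\beta=0$ and make no displacement. Then all $N^2$ cells meet at the origin, and all pairs are neighbors through this one point. Definition 2 disregards contacts of this kind.

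### C. From Blocks to Networks

**Proposition 5.** *Suppose that, for every $N\ge2$, there is a block of order $N$ over $\mathcal P$ with $\Omega(N^q)$ good pairs. Then there is a constant $R_0$ such that, for $R_0\le R\le2L$, some $(L,R)$-network over $\mathcal P$ has $\Theta(L^2)$ agents and $\Omega(L^2R^{q-2})$ links. If the blocks have zero gains, the network is admissible.*

*Proof.* Choose a constant $C_2\ge4$ with $\lambda(C_2/2-1)^2>4\Lambda+1$. Then choose a constant $C_3\ge4C_1C_2$ with $\lambda C_3^2\ge(4\Lambda C_2^2+1)C_1^2$. Put
$$
R_0=2C_3,\qquad N=\lfloor R/C_3\rfloor,\qquad r=C_1N,\qquad k=\lfloor L/(C_2r)\rfloor\ge2 .
$$
Divide $\mathcal S$ into $k^2$ equal squares, whose side lies in $[C_2r,2C_2r]$. Center a translate of the block in each square. Place agent $0$ at any unoccupied point, with $\mu_0=0$.

On the disk of a block, the metrics of its own agents are at most $(4\Lambda+1)r^2$. The metric of any agent outside the interior of its square is at least $\lambda(C_2/2-1)^2r^2$, which is larger. Hence all good pairs are links, except possibly in the one square whose interior contains $x_0$. This gives $(k^2-1)\,\Omega(N^q)=\Omega(L^2R^{q-2})$ links among $k^2N^2=\Theta(L^2)$ agents.

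Every $x\in\mathcal S$ is within $2C_2r$ of an agent of the block in its square. So $x\in\mathcal V^i$ implies
$$
\lambda|x-x_i|^2\le\delta_i(x)\le(4\Lambda C_2^2+1)r^2,
$$
and therefore $|x-x_i|\le C_3N\le R$. Distinct blocks are more than one unit apart. Finally, Assumption 1 holds if all gains vanish. ∎

## IV. An Upper Bound for Regular Families

We represent the links by disjoint segments and gather these into thin rectangles of total length $O(L^2)$. We then show that a rectangle of length $\gamma$ involves only $O(\sqrt{\gamma R})$ agents, and hence only $O(\gamma R)$ links.

### A. Links as Disjoint Segments

For $p\in\mathcal S$, define
$$
z_i(p)=(\Lambda+1)p-g_i(p),\qquad \mathcal K(p)=\operatorname{conv}\{z_i(p):\ i\in[n],\ p\in\mathcal V^i\}.
$$
All the sets $\mathcal K(p)$ lie in a disk of radius $O(L)$.

**Proposition 6.** *If $z\in\mathcal K(p)$ and $z'\in\mathcal K(q)$, then $|p-q|\le|z-z'|$. In particular, the sets $\mathcal K(p)$ are pairwise disjoint.*

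*Proof.* The function $\Phi_i(x)=\frac12\big((\Lambda+1)|x|^2-\delta_i(x)\big)$ has gradient $z_i$ and Hessian at least $\mathbf I$. If $p\in\mathcal V^i$ and $q\in\mathcal V^j$, then
$$
\Phi_j(q)\ge\Phi_i(q)\ge\Phi_i(p)+z_i(p)^T(q-p)+\tfrac12|q-p|^2 .
$$
Adding the symmetric inequality gives $(z_j(q)-z_i(p))^T(q-p)\ge|q-p|^2$. This inequality passes to convex combinations, and the Cauchy–Schwarz inequality gives the claim. ∎

**Proposition 7.** *Any finite family of pairwise disjoint segments, possibly of length zero, in a disk of radius $\rho\ge1$ can be partitioned into classes with the following properties. Class $k$ contains a segment $\sigma_k$, its leader, at distance at most $1$ from every member. With $\gamma_k=1+|\sigma_k|$, the class lies in a rectangle of length $3\gamma_k$ and width $18$. Moreover, $\sum_k\gamma_k=O(\rho^2)$.*

*Proof.* Let $\sigma^\circ$ denote the closed middle third of $\sigma$. Repeatedly take a longest remaining segment $\sigma_k$. Its class consists of all remaining $\sigma$ with $\operatorname{dist}(\sigma^\circ,\sigma_k^\circ)\le1$. The $\frac12$-neighborhoods of the sets $\sigma_k^\circ$ are disjoint and have areas $|\sigma_k|/3+\pi/4$. This bounds $\sum_k\gamma_k$.

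Let $\sigma\ne\sigma_k$ be in class $k$, and let $\ell$ be a line containing $\sigma_k$. Take $z\in\sigma^\circ$ and $z'\in\sigma_k^\circ$ with $|z-z'|\le1$. All of $\sigma$ lies within $1+\frac23|\sigma|\le\gamma_k$ of $z'$. It remains to show that $\sigma$ lies within $9$ of $\ell$, which is clear if $|\sigma|\le12$.

Otherwise, consider the subsegment of $\sigma$ with center $z$ and half-length $|\sigma|/4$. It lies within $1+|\sigma|/4\le|\sigma_k|/3$ of $z'$, so its projection onto $\ell$ is contained in $\sigma_k$. Since it misses $\sigma_k$, it misses $\ell$. The signed distance to $\ell$ is affine along $\sigma$, has modulus at most $1$ at $z$, and does not vanish on this subsegment. Its slope is therefore at most $4/|\sigma|$ in modulus. Hence $\sigma$ lies within $1+\frac83$ of $\ell$. ∎

### B. Agents with Nearly Collinear Gradients

The next proposition is the only place where regularity is used in the upper bound.

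**Proposition 8.** *Let $\mathcal P$ be regular, let $0<\varepsilon\le\Gamma\le4$, and let $0\le t_1\le\Gamma$. Let $Y$ and $W$ be given by (2) for a line with $1\le|g(t)|\le2$ on $[0,t_1]$. Let $Z$ be a finite multiset in $\mathcal D=[0,t_1]\times J$ such that, for a constant $C$:*

*(A) $|W(\omega)-W(\omega')|\le C(\varepsilon+|\omega-\omega'|^2)$ for all $\omega,\omega'\in Z$;*

*(B) every disk of radius $\varepsilon$ contains $Y(\omega)$ for at most $C$ elements $\omega$ of $Z$.*

*Then $|Z|=O(\sqrt\Gamma/\varepsilon)$.*

*Proof.* The derivatives of $Y$ and $W$ up to order three are bounded on $\mathcal D$ by a constant. The triples $(g,e,s)$ with $1\le|g|\le2$, $|e|=1$ and $s\in J$ form a compact set. So, by regularity, both $|W_s|+|W_{ss}|$ and $|\nabla W|+|\det\nabla^2W|$ are at least a constant $c_*>0$ on $\mathcal D$. We deduce the following.

**(N)** For every $\eta>0$, each of the sets $\{s\in J:|W_s(0,s)|\le\eta\}$ and $\{\omega\in\mathcal D:|\nabla W(\omega)|\le\eta\}$ is a union of $O(1)$ sets of diameter $O(\eta)$.

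This is trivial for $\eta\ge c_*/2$. For smaller $\eta$, cut $\mathcal D$ into $O(1)$ rectangles of small constant diameter. If a rectangle meets the second set, then $\nabla^2W$ has a bounded inverse at one of its points and varies little over it. Hence $\nabla W$ is bi-Lipschitz on that rectangle, which proves the claim for the second set. The same argument applies to $W_s(0,\cdot)$ on $J$.

By subdividing, we can make the diameters in (N) smaller than any fixed multiple of $\eta$.

*Step 1. Let $|\nabla W(\omega_0)|\le\eta=O(1)$, where $\omega_0\in\mathcal D$. A part of $Z$ that has diameter $O(\varepsilon/\eta)$ and lies within $O(\eta)$ of $\omega_0$ has $O(1/\eta)$ elements.*

Write $\omega_0=(t_0,s_0)$. The function $\omega\mapsto g(t_0)^TY(\omega)$ has gradient $(\frac12W_t,W_s)$ at $\omega_0$. Its gradient is thus $O(\eta)$ within distance $O(\eta)$ of $\omega_0$. Hence $Y$ maps the part into a rectangle of size $O(\varepsilon)$ along $g(t_0)$ and $O(\varepsilon/\eta)$ across it. Now apply (B).

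*Step 2. There is a constant $\theta\in(0,1)$ with the following property. If $Z'\subseteq Z$ has diameter at most $d\le\theta\eta$ and contains a point $\omega_0$ with $|\nabla W(\omega_0)|\ge\eta>0$, then*
$$
|Z'|=O(d/\varepsilon+1/\eta). \tag{4}
$$

We may assume that $\eta=|\nabla W(\omega_0)|$. Use orthonormal coordinates $(u_1,u_2)$ with the second axis along $\nabla W(\omega_0)$. For $\omega,\omega'\in Z'$,
$$
W(\omega)-W(\omega')=\eta(u_2-u_2')+O(d\,|\omega-\omega'|).
$$
With (A), this gives $\eta|u_2-u_2'|=O(\varepsilon+\theta\eta|\omega-\omega'|)$. For small $\theta$ it follows that
$$
|u_2-u_2'|\le|u_1-u_1'|+O(\varepsilon/\eta).
$$
Cut the range of $u_1$ into intervals of length $\varepsilon/\eta$. This splits $Z'$ into $O(1+d\eta/\varepsilon)$ parts of diameter $O(\varepsilon/\eta)$. Applying Step 1 to each part gives (4).

*Step 3. Points with $|\nabla W|\le\sqrt\Gamma$.*

By (N) and Step 1 with $\eta=\sqrt\varepsilon$, the number of points with $|\nabla W|\le\sqrt\varepsilon$ is $O(1/\sqrt\varepsilon)$, which is $O(\sqrt\Gamma/\varepsilon)$.

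Now let $\eta=2^m\sqrt\varepsilon<\sqrt\Gamma$ with $m\ge0$. By (N), the points with $\eta<|\nabla W|\le2\eta$ form $O(1)$ parts of diameter at most $\theta\eta$. By (4), their number is $O(\eta/\varepsilon+1/\eta)=O(\eta/\varepsilon)$. The sum over $m$ is $O(\sqrt\Gamma/\varepsilon)$.

*Step 4. Points with $|\nabla W|>\sqrt\Gamma$.*

We sort these points $(t,s)$ by $\psi(s)=|W_s(0,s)|$. Let $C_4$ be a large constant. By (N), and since $t_1\le2\sqrt\Gamma$, those with $\psi\le C_4\sqrt\Gamma$ form $O(1)$ parts of diameter at most $\theta\sqrt\Gamma$. By (4), their number is $O(\sqrt\Gamma/\varepsilon+1/\sqrt\Gamma)=O(\sqrt\Gamma/\varepsilon)$.

Now let $\eta=2^mC_4\sqrt\Gamma$ with $m\ge0$, and consider the points with $\eta<\psi\le2\eta$. If there are any, then $\eta=O(1)$. By (N), they form $O(1)$ parts, in each of which $s$ ranges over an interval of length at most $\theta'\eta$. Here the constant $\theta'$ is so small that $\psi\ge\eta/2$ on the interval. Since $t_1\le\Gamma$ and $\varepsilon\le\Gamma$, condition (A) gives, for two points of one part,
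$$
\tfrac12\eta|s-s'|\le|W(0,s)-W(0,s')|=O(\Gamma+\theta'\eta|s-s'|).
$$
For small $\theta'$, the part therefore has diameter at most $d=O(\Gamma/\eta)$. The implied constant does not depend on $C_4$.

If $C_4$ is large enough, then $d\le\theta\eta/2$, and $|\nabla W|\ge\psi-O(\Gamma)\ge\eta/2$ on the part. By (4), the part has $O(\Gamma/(\eta\varepsilon)+1/\eta)=O(\Gamma/(\eta\varepsilon))$ elements. The sum over $m$ is again $O(\sqrt\Gamma/\varepsilon)$. ∎

We now apply this estimate to a network. Assumption 1 supplies (A), and the separation of the agents supplies (B).

**Proposition 9.** *Consider an admissible $(L,R)$-network over a regular family. Let $p\in\mathcal S$, let $G$ be a segment of length at most $\gamma$, where $\gamma\ge1$, and let $C_0$ be a constant. Then the set*
$$
I=\{i\in[n]:\ \mathcal V^i\cap\mathcal B_1(p)\ne\varnothing,\ \operatorname{dist}(g_i(p),G)\le C_0\}
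$$
*has $O(\sqrt{\gamma R})$ elements.*

*Proof.* For $i\in I$, write $\mathbf P_i=\mathbf P(s_i)$, $y_i=p-x_i$ and $g_i=\mathbf P_iy_i$. Note that $|y_i|\le R+1$.

Let $i,j\in I$. Since $\delta_i\le\delta_j$ somewhere in $\mathcal B_1(p)$, expanding $\delta_i-\delta_j$ about $p$ gives $\delta_i(p)-\delta_j(p)\le2|g_i-g_j|+\Lambda$. Assumption 1 gives $\mu_j-\mu_i\le\Lambda|y_i-y_j|^2$. Adding these inequalities, and then exchanging $i$ and $j$, we obtain
$$
|g_i^Ty_i-g_j^Ty_j|\le2|g_i-g_j|+\Lambda+\Lambda|y_i-y_j|^2. \tag{5}
$$

Let $\hat g_i$ be the point of $G$ nearest to $g_i$. Agents with $|\hat g_i|<1$ have $|y_i|=O(1)$, so there are $O(1)$ of them. Sort the others by the power of two $r$ with $r\le|\hat g_i|<2r$. Then $1\le r=O(R)$.

The set $G\cap\{g:r\le|g|\le2r\}$ consists of at most two segments. Fix one and write it as $\{r\,g(t):0\le t\le t_1\}$, where $g(t)$ has unit speed. Put $\varepsilon=1/r$ and $\Gamma=\min\{\gamma/r,4\}$, so that $\varepsilon\le\Gamma$ and $t_1\le\Gamma$. To each agent with $\hat g_i=r\,g(t)$ on this segment, assign $\omega_i=(t,s_i)$. Then
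$$
y_i/r=Y(\omega_i)+O(\varepsilon),\qquad g_i^Ty_i/r^2=W(\omega_i)+O(\varepsilon).
$$
Since $|g_i-g_j|=O(r)$ and $Y$ is Lipschitz, dividing (5) by $r^2$ gives (A). The points $y_i/r$ are $\varepsilon$-separated, which gives (B).

By Proposition 8, the segment accounts for $O(\sqrt{\gamma r})$ agents. Summing over $r$ completes the proof. ∎

### C. Counting Links and Vertices

**Proposition 10.** *An admissible $(L,R)$-network over a regular family has $O(L^2R)$ links.*

*Proof.* Choose a witness for every link. A witness serves at most three links, so we can retain at least a third of the links with distinct witnesses. Represent a retained link $\{i,j\}$ with witness $q$ by the segment $[z_i(q),z_j(q)]\subseteq\mathcal K(q)$. These segments are pairwise disjoint by Proposition 6. Partition them by Proposition 7, with $\rho=O(L)$.

Let $p$ be the witness of the leader of class $k$. Let $i$ be an agent of a link in that class, and let $q$ be the witness of this link. Proposition 6 gives $|p-q|\le1$. Hence $\mathcal V^i$ meets $\mathcal B_1(p)$, and
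$$
g_i(p)=(\Lambda+1)p-z_i(q)+O(1).
$$
The point $z_i(q)$ lies in the rectangle of the class. So all these vectors $g_i(p)$ lie within a constant distance of one segment of length $3\gamma_k$.

By Proposition 9, the class involves $O(\sqrt{\gamma_kR})$ agents, and hence $O(\gamma_kR)$ links. Finally, $\sum_k\gamma_k=O(L^2)$. ∎

The same argument bounds the vertices of the partition. Call $q$ a *simple vertex* if it lies in exactly three cells, all with indices in $[n]$, and the three vectors $g_i(q)$ are affinely independent.

**Proposition 11.** *An admissible $(L,R)$-network over either family of Proposition 1 has $O(L^2R)$ simple vertices.*

*Proof.* The triangles $\mathcal K(q)$ of the simple vertices are disjoint. Those whose height over the longest side exceeds $1$ have area above $\frac12$, so there are $O(L^2)$ of them. Apply Proposition 7 to the longest sides of the others. The third corner of such a triangle is within $1$ of its longest side. So, as before, class $k$ involves $m_k=O(\sqrt{\gamma_kR})$ agents.

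Either family lies in an affine plane of matrices; for $\mathcal P_{\rm rot}$, the trace is constant. The metrics of the $m_k$ agents are therefore points of a five-dimensional affine space of polynomials. Evaluation at a simple vertex of the class is a linear functional minimized at exactly three of these points. These three span a two-dimensional face of the convex hull.

A polytope of dimension at most five with at most $m_k$ vertices has $O(m_k^2)$ faces [13]. By Bézout's theorem, each triple of agents has at most four simple vertices. Summing over $k$ gives the claim. ∎

## V. Solution of the Link Counting Problem and Limits of Topology Discovery

We can now state the main result.

**Proposition 12.** *In each of the following cases, there is a constant $R_0$ such that the statement holds for all $R_0\le R\le2L$.*

*(a) If $\mathcal P$ is regular, and in particular if $\mathcal P=\mathcal P_{\rm rot}$, then $E_{\mathcal P}(L,R)=\Theta(L^2R)$. The lower bound holds whenever $\mathcal P$ contains a nonconstant smooth curve.*

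*(b) $E_{\mathcal P_{\rm area}}(L,R)=\Theta(L^2R^2)$ for every fixed $\varepsilon_0\in(0,1)$.*

*(c) If Assumption 1 is dropped, the maximum number of links of an $(L,R)$-network over $\mathcal P_{\rm rot}$ is $\Theta(L^2R^2)$.*

*The lower bounds are attained with $\Theta(L^2)$ agents, and in (a) and (b) with zero gains.*

*Proof.* The lower bounds follow from Propositions 4 and 5, with $q=3$ in (a) and $q=4$ in (b) and (c). The upper bound in (a) is Proposition 10. The other two upper bounds follow from (1). ∎

The method of [1] assigns to each agent a set of agents that contains all its neighbors. Call any such assignment a *discovery scheme*, and let its *cost* be the sum of the sizes of these sets over $i\in[n]$. A scheme is *range-based* if the set of agent $i$ includes all agents in a disk about $x_i$ that contains its neighbors in $[n]$. The communication regions of [1] are of this kind. Using range $2R$, together with agent $0$, always costs $O(L^2R^2)$.

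**Proposition 13.** *Let $R_0\le R\le2L$.*

*(a) There is an admissible $(L,R)$-network over $\mathcal P_{\rm area}$ on which every discovery scheme costs $\Omega(L^2R^2)$.*

*(b) For every regular family, there is an admissible $(L,R)$-network with $\Theta(L^2R)$ links on which every discovery scheme costs $\Omega(L^2R)$ and every range-based scheme costs $\Omega(L^2R^2)$.*

*Proof.* The cost is at least the number of links. So Proposition 12 gives every claim except the last.

For the last claim, take the network built from the blocks of Proposition 4(a). In all blocks but at most one, agent $(k,l)$ is linked to every other agent $(k,l')$. By (3), one of these is at distance $\Omega(N)$ from it. Again by (3), a disk of that radius about the agent contains $\Omega(N^2)=\Omega(R^2)$ agents. This applies to $\Omega(L^2)$ agents. ∎

**Remark 2.** The links of our constructions persist under sufficiently small perturbations. However, the shared boundary arcs may be extremely short, and we prove no lower bound on their length. The results therefore concern exact topology discovery, as posed in [1]. The constants are also not claimed to be uniform as the family of operators shrinks to a single matrix.

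## VI. Conclusion

We have determined the worst-case number of links in a planar HQVP with separated agents, in terms of the size of the workspace and the radius of the cells. For identical anisotropic sensors under Assumption 1, it is $\Theta(L^2R)$. Allowing slightly different shapes of equal area, or dropping Assumption 1, raises it to $\Theta(L^2R^2)$, which is the cost of contacting every agent within range.

Two questions remain open. The first is whether regular families admit the bound $O(nR)$, which would be stronger for networks with $n\ll L^2$. The second is whether a distributed algorithm can find their links with close to $L^2R$ point-to-point messages.
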